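\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\cF{{\mathcal{F}}}
\def\cL{{\mathcal{L}}}
\def\cT{{\mathcal{T}}}
\def\cU{{\mathcal{U}}}
\def\cX{{\mathcal{X}}}
\def\scA{{\mathscr{A}}}
\def\bbR{{\mathbb{R}}}
\newcommand{\SRC}{\operatorname{SRC}}
\newcommand{\LRC}{\operatorname{LRC}}

\begin{document}

\title{On the Limitations of Position Embeddings for Length Generalization: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Liang, and Lin state a basic limitation of Position Embeddings (PEs): for almost all Boolean functions whose Sequential Representation Complexity (SRC) increases with the input length, no choice of PE gives Length Generalization (LG). Their argument counts the functions whose SRC does not increase. We give a two-paragraph proof of the full theorem that needs no such count. The values of a function on the all-zero strings alone can force its SRC to increase, and a random function is far more likely to have these values than to be learnable. The proof yields a doubly exponential rate for every training length, and it avoids an incorrect inequality in the original argument. The same approach proves the companion limitation theorem for Position-Only Linear Attentions (POLAs), and it extends to scale hints and randomized training.
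\end{abstract}

\section{Introduction}

A model achieves Length Generalization (LG) if, after training on short instances of a task, it also solves the long ones. Whether a Transformer does so depends strongly on its Position Embedding (PE) \cite{kazemnejad}. One might therefore hope that a designer who knows the task can always obtain LG by choosing the right PE.

The main limitation theorem of Chen, Liang, and Lin \cite[Theorem~3]{cll} says otherwise. They measure a task by its Sequential Representation Complexity (SRC), the least number of different operators that generate its outputs one symbol at a time. The theorem asserts that, among Boolean functions whose SRC grows between the training length $N_0$ and the testing length $N$, some PE gives LG for only a vanishing fraction.

It is easy to see that few functions are learnable. The work lies in the denominator: one must show that many more functions have increasing SRC, although SRC is a minimum over all circuits. In \cite{cll} this is approached by counting the functions of non-increasing SRC, which requires control of all the ways to reuse operators on longer inputs. This leads us to ask:
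\begin{center}
\emph{Can a few values of a function certify that its SRC increases?}
\end{center}

\subsection{Our Works}

\textbf{Limitations of PEs in Position-Only Linear Attentions.}
We start with the linear model of \cite{cll}. Here one matrix entry certifies that the complexity increases, and the limitation theorem \cite[Theorem~1]{cll} reduces to deleting finitely many points from an infinite set (Section~\ref{sec:pola}).

\textbf{Limitations of PEs in Practical Transformers.}
For SRC, $N$ values suffice. Suppose that $f$ outputs $K$ zeros on each of the inputs $0,00,\dots,0^{N-1}$, and $K$ ones on $0^N$. In any circuit for $f$, every operator used at a training length maps zeros to $0$, while the first operator used at length $N$ maps zeros to $1$. That operator is therefore new. These values fix only $KN$ bits of $f$, whereas a learner has to predict at least $K2^N$ bits. Comparing the two numbers proves the main theorem (Section~\ref{sec:tf}).

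\textbf{Scale Hints and Randomized Training.}
The proof uses the family of PEs only through its size. It thus applies to much larger families, and to learners that succeed only with some probability (Section~\ref{sec:ext}).

\section{Related Work}

\textbf{Length Generalization in Reasoning Tasks.}
Chen, Yang, Liang, and Lin \cite{ldhd} prove a no-free-lunch theorem for LG and study position-only linear attention. In the positive direction, Huang et al.\ \cite{huang} give conditions under which an idealized learner generalizes in length, and Izzo, Nichani, and Lee \cite{izzo} bound the training length that is needed.

\textbf{Limitations of Position Embeddings.}
The closest work is \cite{cll}, and we know of no other proof of its limitation theorems. The models, the complexity measures, the two theorems, and the idea of bounding the learnable targets by the number of PEs all come from that paper. Our contribution is the treatment of the targets of increasing complexity. Han, Chai, and Wang \cite{han} later characterized when certain relative positional kernels transfer to longer inputs in a single attention head. Their results concern particular families of PEs rather than almost all targets.

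\textbf{Boolean Functions.}
Counting descriptions to obtain a statement about almost all Boolean functions goes back to Shannon \cite{shannon}. The operators with $g(0,\dots,0)=0$ form one of Post's closed classes \cite{post}, and evaluation at the zero input is the classical way to show that such operators cannot generate every function. We apply this test to SRC. No theorem from these works is needed.

\section{Preliminary}\label{sec:prelim}

Fix lengths $N_0<N$. Following \cite{cll}, a PE is specified by its Positional Relation Function (PRF) $\phi:[N]\times[N]\to[S]$, which assigns one of $S$ labels to each pair of positions. We write $\Phi$ for the set of PRFs, so that $|\Phi|=S^{N^2}$.

\begin{definition}[Length Generalization with a PE]\label{def:lg}
A fixed architecture and learning algorithm give a map $\scA$ that takes the restriction $f_{\le N_0}$ of a target $f$ to lengths at most $N_0$, together with a PRF $\phi$, and returns a model $\scA(f_{\le N_0},\phi)$. The PE $\phi$ \emph{achieves $(N_0,N)$-LG} for $f$ if this model agrees with $f$ at all lengths up to $N$. We call $f$ \emph{learnable} if some $\phi\in\Phi$ achieves $(N_0,N)$-LG for it.
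\end{definition}

This is the learning model used for both limitation theorems in \cite[Appendix~D]{cll}. The PRF may be chosen with full knowledge of $f$, and we assume nothing about the map $\scA$. Random samples and random initializations are covered in Section~\ref{sec:ext}.

\textbf{Notations.}
Let $[N]=\{1,\dots,N\}$ and $\{0,1\}^{[N]}=\bigcup_{n\in[N]}\{0,1\}^n$. The constant strings of length $n$ are $0^n$ and $1^n$, the $n$-th unit vector is $e_n$, and $\cU_N$ is the space of real upper triangular $N\times N$ matrices. We write $H^d$ for the $d$-dimensional Hausdorff outer measure and $\dim_H(X)=\inf\{d\ge0\mid H^d(X)=0\}$. Recall that $H^0$ is the counting measure and that finite sets are $H^d$-null for $d>0$ \cite{falconer}.

\section{Warmup: One Entry in a POLA}\label{sec:pola}

\begin{definition}[POLA and LRC \cite{cll}]
The Position-Only Linear Attention (POLA) with parameter $A\in\cU_N$ maps an input $x\in\cX\subseteq\bbR^N$ and a length $n\in[N]$ to $x^\intercal Ae_n$. The Linear Representation Complexity (LRC) of a matrix is the least number of $\{0,1\}$-matrices with disjoint supports whose span contains it. Finally, $\LRC(A;\cX,n)$ is the least LRC of a parameter that gives the same outputs as $A$ on $\cX\times[n]$.
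\end{definition}

We take $\cX$ to span $\bbR^N$, as is implicit in \cite{cll}, where a POLA is identified with its matrix. This holds for $\cX=\Sigma^N$ whenever $\Sigma\subseteq\bbR$ has at least two elements.

\begin{theorem}[{cf.\ \cite[Theorem~1]{cll}}]\label{thm:pola}
Fix $M>0$, $B_0\in\cU_{N_0}$, and a learning algorithm. Among the targets in
\[
\cF_{M,B_0}=\{A\in\cU_N\mid \|A\|_\infty\le M,\ A_{[N_0],[N_0]}=B_0\},
\]
where $\|A\|_\infty=\max_{i,j}|A_{ij}|$, let $\cL$ be the learnable ones and $\cT$ those with $\LRC(A;\cX,N_0)<\LRC(A;\cX,N)$. Then
\[
H^d(\cT\setminus\cL)=H^d(\cT)\quad\text{for every }d\ge0.
\]
In particular, $\cT\setminus\cL$ and $\cT$ have the same Hausdorff dimension and the same measure in that dimension.
\end{theorem}

The reason is that $\cL$ is finite, while varying the single entry $A_{NN}$ gives infinitely many members of $\cT$. The proof is in Appendix~\ref{app:proofs}.

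\section{PEs for LG in Practical Transformers}\label{sec:tf}

\subsection{Additional Concepts and Notations}

Let $K\ge1$, and let $\cF_N$ be the set of all functions $f:\{0,1\}^{[N]}\to\{0,1\}^K$.

\begin{definition}[Circuit Representation and SRC \cite{cll}]
A circuit $C_n$ for $f$ at length $n$ assigns to each position $i=n+1,\dots,n+K$ an operator $g^{(i)}:\{0,1\}^{r_i}\to\{0,1\}$ and distinct parents $i_1,\dots,i_{r_i}\in[i-1]$. For every $x\in\{0,1\}^n$, the concatenation $z=(x,f(x))$ must satisfy
\[
z_i=g^{(i)}(z_{i_1},\dots,z_{i_{r_i}}).
\]
The complexity $\SRC(f,m)$ is the least number of different operators in a family of circuits $C_1,\dots,C_m$ for $f$.
\end{definition}

The definition in \cite{cll} also has an unspecified bound $D\ge1$ on the arities $r_i$. Every $f\in\cF_N$ has circuits precisely when $D\ge N$, so this is the case in which SRC is defined on all of $\cF_N$. We allow $D<N$ as well, setting $\SRC(f,m)=\infty$ when no family exists. Counting the input gate as an operator would add one to every SRC and change nothing below.

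\subsection{Limitations of PEs}

We now state the main theorem, with an explicit rate.

\begin{theorem}[{cf.\ \cite[Theorem~3]{cll}}]\label{thm:main}
Fix any Transformer architecture and any learning algorithm, and let $N_0<N$. Let $\cL\subseteq\cF_N$ be the set of learnable functions, and let
\[
\cT=\{f\in\cF_N\mid \SRC(f,N_0)<\SRC(f,N)\}.
\]
Then $\cT$ is nonempty and
\begin{equation}\label{eq:main}
\frac{|\cT\cap\cL|}{|\cT|}\le|\Phi|\,2^{-K(2^N-N)}.
\end{equation}
Consequently, for every choice of $N_0=N_0(N)<N$,
\[
\lim_{N\to\infty}\frac{|\cT\setminus\cL|}{|\cT|}=1.
\]
\end{theorem}

The sets $\cL$ and $\cT$ are called $\cF_{N_0,N}$ and $\tilde{\cF}_{N_0,N}$ in \cite{cll}, and the limit is the conclusion stated there. The hypothesis made there that the architecture can represent all of $\cF_N$ is not needed.

Each factor in \eqref{eq:main} has a direct meaning. The designer has $|\Phi|$ attempts, each attempt fits a random target with probability at most $2^{-K2^N}$, and conditioning on increasing SRC raises a probability by a factor of at most $2^{KN}$. The proof is in Appendix~\ref{app:proofs}.

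\begin{remark}
After bounding $|\cL|$, the argument in \cite{cll} bounds $|\cF_N\setminus\cT|$ by a double binomial sum, reduces to $N_0=N-1$ by monotonicity, and combines the three cardinalities. One evaluation at the zero strings replaces these steps. This also closes a gap, because the binomial bound is false as stated (Appendix~\ref{app:count}).
\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Scale Hints and Larger Families of PEs}

The proof of \eqref{eq:main} is valid for any finite set $\Phi$ of options chosen with knowledge of the target. The limit therefore holds whenever $\log_2|\Phi|\le(1-\varepsilon)K2^N$ for a fixed $\varepsilon>0$. This includes the $S^{N^3}$ PRFs with scale hints $\phi(i,j,n)$ from \cite{cll}, and any $S$ that grows polynomially with $N$. The designer may also choose which lengths occur in training, at the cost of a factor $2^{N_0}$.

\subsection{Randomized Training}

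Suppose that $\scA(f_{\le N_0},\phi)$ is random, with a law determined by its two arguments. Call $f$ learnable if some PE achieves LG for it with probability at least $\delta>0$. A probability law gives mass at least $\delta$ to at most $1/\delta$ functions, so each training restriction has at most $|\Phi|/\delta$ learnable extensions. The proofs use only this number. Hence Theorem~\ref{thm:pola} is unchanged, and Theorem~\ref{thm:main} holds with $|\Phi|/\delta$ in place of $|\Phi|$.

\section{Conclusion}

The limitation theorems for PEs do not require a description of the tasks whose complexity stays constant. It is enough to have a small certificate that the complexity grows: one matrix entry for LRC, and the values on the zero strings for SRC.

\textbf{Future Work.}
Like the original statement, Theorem~\ref{thm:main} concerns almost all targets. It does not decide whether a particular task is learnable by a particular training procedure. Certificates of the above kind may help in constructing explicit tasks for that question.

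\newpage
\appendices
\onecolumn

\section{Proofs}\label{app:proofs}

\subsection{Proof for Theorem~\ref{thm:pola}}

We may assume that $\cF_{M,B_0}$ is nonempty. All its members have the same training restriction, and distinct matrices define distinct targets. Thus $|\cL|\le|\Phi|<\infty$.

The LRC of a matrix is its number of different nonzero entries: each such value must be a coefficient, and the indicators of the level sets suffice. The outputs on $\cX\times[n]$ determine exactly the first $n$ columns, and the other columns may be set to zero. So $\LRC(A;\cX,n)$ counts the different nonzero entries in the first $n$ columns of $A$. It follows that $A\in\cF_{M,B_0}$ lies in $\cT$ whenever $A_{NN}$ is neither zero nor an entry of $B_0$. Since $A_{NN}$ ranges over $[-M,M]$, the set $\cT$ is infinite.

Deleting the finite set $\cL$ does not change $H^d(\cT)$ for $d>0$, and $H^0(\cT\setminus\cL)=\infty=H^0(\cT)$. \qed

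\subsection{Proof for Theorem~\ref{thm:main}}

Draw $f$ uniformly from $\cF_N$, so that all its output bits are independent and fair. Given $f_{\le N_0}$, there are at most $|\Phi|$ learnable targets, one for each PE. To equal one of them, $f$ must match its $K2^N$ output bits at length $N$. Hence
\begin{equation}\label{eq:learn}
\Pr[f\in\cL\mid f_{\le N_0}]\le|\Phi|\,2^{-K2^N}.
\end{equation}

Let $D\ge N$, so that circuits always exist. With probability $2^{-KN}$, we have
\[
f(0^n)=0^K\ \text{ for all }n\in[N-1],\qquad f(0^N)=1^K.
\]
For such an $f$, take circuits $C_1,\dots,C_N$ with $\SRC(f,N)$ different operators. On the input $0^n$ with $n\le N_0$, every input and output symbol is $0$, so every operator in $C_1,\dots,C_{N_0}$ satisfies $g(0,\dots,0)=0$. On the input $0^N$, the first operator of $C_N$ reads only zeros and outputs $1$, so it does not occur in $C_1,\dots,C_{N_0}$. Therefore $\SRC(f,N_0)\le\SRC(f,N)-1$. This shows $\Pr[f\in\cT]\ge2^{-KN}$, and with \eqref{eq:learn} we get
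\[
\frac{|\cT\cap\cL|}{|\cT|}\le\frac{\Pr[f\in\cL]}{\Pr[f\in\cT]}\le|\Phi|\,2^{-K(2^N-N)}.
\]
Since $|\Phi|=S^{N^2}$, the right-hand side tends to $0$. \qed

\medskip
\textbf{The convention $\SRC=\infty$.}
If $D<N$, condition on the event $E=\{\SRC(f,N_0)<\infty\}$. It contains $\cT$ and the zero function, and it depends only on $f_{\le N_0}$. Independently of $E$, with probability $2^{-N}$ the first bit of each of $f(e_1),\dots,f(e_N)$ differs from the first bit of $f(0^N)$. The first operator of $C_N$ would then need all $N$ inputs, so $\SRC(f,N)=\infty$. Thus $\Pr[f\in\cT\mid E]\ge2^{-N}\ge2^{-KN}$, while $\Pr[f\in\cL\mid E]\le|\Phi|2^{-K2^N}$ by \eqref{eq:learn}. Dividing gives \eqref{eq:main} again. \qed

\section{The Count of Functions with Non-Increasing SRC}\label{app:count}

This appendix is not used in the proofs. The argument for Theorem~3 in \cite[Appendix~D]{cll} relies on the inequality
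\begin{equation}\label{eq:old}
|\cF_N\setminus\cT|\le|\cF_{N_0}|\sum_{m=N_0}^{N-1}\sum_{n=1}^{N_0}\binom{m}{n}.
\end{equation}
For $K=N_0=1$, its right-hand side is $O(N^2)$. However, each choice of indices $i_n\in[n]$ for $n\in[N]$ defines a function $f(x_1,\dots,x_n)=x_{i_n}$ that uses only the identity operator. These $N!$ functions all have constant SRC, which contradicts \eqref{eq:old} for large $N$.

The inequality also fails at $N_0=N-1$, the case to which that argument is reduced. Take $K=1$, $D\ge N$, and $m=N-1$. A random $h:\{0,1\}^m\to\{0,1\}$ ignores some variable with probability at most $m2^{-2^{m-1}}$. A nontrivial permutation of the variables moves at least half of the cube and so has at most $\frac34 2^m$ orbits. Hence $h$ is fixed by some such permutation with probability at most $m!\,2^{-2^{m-2}}$. For almost every $u\in\cF_m$, the operator at length $m$ in an optimal family therefore depends on all $m$ arguments and has no symmetry. Applying it to the $N!$ ordered $m$-tuples of distinct inputs gives $N!$ different extensions of $u$ with the same SRC. The left-hand side of \eqref{eq:old} is thus at least $(1-o(1))N!\,|\cF_{N-1}|$, while the right-hand side is less than $2^{N-1}|\cF_{N-1}|$.

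\end{document}
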